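# A Short Proof of the Prescribed-Marginal Theorem for Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic differential equation with a given, possibly degenerate, diffusion coefficient. A theorem of Sutter, Ganguly and Koeppl provides drifts for which the marginals of the solution follow a prescribed curve in a mixture of exponential families. This article proves that theorem in two short steps. The probability current shows that the prescribed curve solves the forward equation. The geometric mean of two solutions is a supersolution, and this forces the curve to be the law of the process. Both steps use only calculus and dominated convergence.

**Keywords:** stochastic differential equations, prescribed marginals, exponential families, Kolmogorov forward equation, Hellinger distance

## 1. Introduction

Diffusions with prescribed marginal laws are used in option pricing, nonlinear filtering and variational inference. In the last setting, an intractable posterior process is replaced by one with the same diffusion coefficient and with marginals in a tractable family. The drift that achieves this is given by the main theorem of Sutter et al. (2016, Theorem 9). It extends a scalar result of Brigo (2000) to mixtures of exponential families in any dimension.

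A proof has to establish two facts: the prescribed density solves the Kolmogorov forward equation, and this solution is the law of the stochastic differential equation (SDE). Sutter et al. obtain the first by splitting the drift and proving a separate claim for each part. It is quicker to work with the probability current, as is now customary; see Ma et al. (2015) and Duffield (2026).

Sutter et al. and Duffield both take the second fact for granted. It does need an argument, because a forward equation can have several probability solutions even with smooth drift and unit diffusion (Bogachev et al., 2015, Section 9.2). For degenerate Lipschitz coefficients there are two standard routes. One regularizes the backward equation and proves gradient bounds for its solutions (Bogachev et al., 2015, Section 9.8). The other uses the superposition principle, which builds a measure on path space by approximation and compactness (Figalli, 2008; Röckner and Zhang, 2010; Trevisan, 2016; Bogachev et al., 2021).

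In contrast, the proof given here needs neither route and cites no uniqueness theorem. If $p$ and $q$ solve the forward equation, the product rule shows that $\sqrt{pq}$ is a supersolution. Its mass starts at one and cannot fall below one, which is possible only if $p=q$.

The ingredients have precedents. The supersolution property is the square-root case of the general relative entropy inequality of Michel et al. (2005). The closest uniqueness arguments combine a function of the ratio $q/p$ with cutoffs, for nondegenerate diffusions (Bogachev et al., 2015, Chapter 9). The contribution here is to observe that the square root settles the theorem directly. It is integrable automatically, and the only extra term it produces has a sign, so neither ellipticity nor an a priori estimate is needed.

The article is arranged as follows. Section 2 fixes the setting. Sections 3 and 4 contain the entire proof, namely Lemma 3 and the proof of Theorem 6. Section 5 concludes. The appendices prove two supplementary propositions that the main proof does not use.

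*Notation.* The operators $\nabla$, $\operatorname{div}$ and $\partial_i$ act on $x\in\mathbb R^n$. For a matrix field, $(\operatorname{div}a)_i=\sum_j\partial_ja_{ij}$. The point $(x_{-i},\xi)$ is $x$ with its $i$-th coordinate replaced by $\xi$. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\rho_t$ for $\rho(\cdot,t)$. Integrals without limits are over $\mathbb R^n$.

## 2. Model setup

Consider the SDE
$$
dX_t=u(X_t,t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,\qquad 0\le t\le T, \tag{1}
$$
where $\sigma:\mathbb R^n\to\mathbb R^{n\times d}$ and the $d$-dimensional Brownian motion $W$ is independent of $x_0$. With $a=\sigma\sigma^\top$, its generator is
$$
\mathcal A_tg=u\cdot\nabla g+\tfrac12\sum_{i,j}a_{ij}\,\partial_i\partial_jg .
$$
The *probability current* of a function $\rho$ is
$$
J[\rho]:=u\rho-\tfrac12\operatorname{div}(a\rho)=\big(u-\tfrac12\operatorname{div}a\big)\rho-\tfrac12a\nabla\rho, \tag{2}
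$$
and the Kolmogorov forward equation reads
$$
\mathcal K\rho:=\partial_t\rho+\operatorname{div}J[\rho]=0 . \tag{3}
$$
The hypotheses are those of Sutter et al. (2016, Assumption 7).

**Assumption 1**

(i) The coefficients $\sigma$ and $u(\cdot,t)$ are globally Lipschitz. As usual, the constant is uniform in $t$, $u$ is measurable and $u(0,\cdot)$ is bounded.

(ii) The variable $x_0$ has a density $p_0$, all of whose moments are finite.

(iii) The solution $X_t$ has a density $q_t$, and $q$ solves (3).

We call $\rho$ a *regular solution* if it is continuous on $\mathbb R^n\times[0,T]$, is $C^1$ on $\mathbb R^n\times(0,T)$, satisfies (3) there, and each $\rho_t$ is a probability density. The divergence in (3) is taken in the sense of distributions. Since $a$ is locally Lipschitz, $\operatorname{div}a$ exists almost everywhere and $J[\rho]$ is locally bounded.

**Remark 2** By Itô's formula, the law of $X_t$ always solves the forward equation weakly. The equation in item (iii) is therefore a regularity requirement, which Brigo and Pistone (1996, Assumption (D)) spell out as $q\in C^{2,1}$. We use only that $q$ is a regular solution. The result does not depend on this reading, since Proposition 9 shows that (iii) can be deleted altogether.

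## 3. Uniqueness: The geometric mean

This section shows that a positive solution of (3) is the only one with its initial value.

**Lemma 3** *Let Assumption 1(i) hold, and let $p$ and $q$ be regular solutions of (3) with $p_0=q_0$ and $p>0$. Then $p=q$.*

*Proof.* Replacing $q$ by $(p+q)/2$, we may assume that $q>0$. Put $r=\sqrt{pq}$ and $h=\sqrt{q/p}$. Then $2r=hp+h^{-1}q$, and $2\,\partial r=h\,\partial p+h^{-1}\partial q$ for every first-order derivative $\partial$ in $x$ or $t$. Hence (2) gives
$$
2J[r]=hJ[p]+h^{-1}J[q],\qquad J[q]=J[h^2p]=h^2J[p]-hp\,a\nabla h .
$$
By the product rule and $\mathcal Kp=\mathcal Kq=0$,
$$
2\,\mathcal Kr=h\,\mathcal Kp+h^{-1}\mathcal Kq+\nabla h\cdot\big(J[p]-h^{-2}J[q]\big)=\frac ph\,|\sigma^\top\nabla h|^2\ \ge\ 0 . \tag{4}
$$
The product rule is valid here because $h^{\pm1}$ is $C^1$, while $J[p]$, $J[q]$ and their divergences $-\partial_tp$, $-\partial_tq$ are locally bounded.

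Take $\chi\in C_c^\infty(\mathbb R^n)$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball, and set $\chi_R(x)=\chi(x/R)$ for $R\ge1$. Test (4) against $\chi_R$, integrate by parts and integrate in time. Since $r_0=p_0$,
$$
\int\chi_R\,r_t\,dx\ \ge\ \int\chi_R\,p_0\,dx+\int_0^t\!\!\int r_s\,\mathcal A_s\chi_R\,dx\,ds . \tag{5}
$$
The function $\mathcal A_s\chi_R$ vanishes unless $R\le|x|\le2R$. It is bounded uniformly in $s$ and $R$, because $u$ and $\sigma$ grow at most linearly. As $2r\le p+q$, dominated convergence in (5) yields $\int r_t\,dx\ge1$. Therefore
$$
\int\big(\sqrt{p_t}-\sqrt{q_t}\big)^2dx=2-2\int r_t\,dx\le0 ,
$$
and $p_t=q_t$. ∎

## 4. SDEs with marginals in a mixture of exponential families

This section states the theorem and derives it from Lemma 3.

**Definition 4 (Exponential families and mixtures)** Let $\mathcal H$ be a finite product of Hilbert spaces. Let $c:\mathbb R^n\to\mathcal H$ be $C^2$ and of at most polynomial growth, with linearly independent components. Suppose that $\psi(\Theta)=\log\int e^{\langle\Theta,c(x)\rangle}dx$ is finite on a nonempty open set $\Lambda\subset\mathcal H$. The densities $\exp(\langle\Theta,c(\cdot)\rangle-\psi(\Theta))$, $\Theta\in\Lambda$, form an *exponential family*. A *mixture* of $k$ such families consists of the convex combinations of one member from each.

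Fix $k$ families $(c^{(\ell)},\psi_\ell,\Lambda_\ell)$, weights $\nu_\ell\ge0$ with sum one, and $C^1$ curves $t\mapsto\Theta^{(\ell)}_t\in\Lambda_\ell$. Write
$$
p^{(\ell)}(x,t)=\exp\Big(\big\langle\Theta^{(\ell)}_t,c^{(\ell)}(x)\big\rangle-\psi_\ell\big(\Theta^{(\ell)}_t\big)\Big),\qquad p=\sum_{\ell=1}^k\nu_\ell\,p^{(\ell)} . \tag{6}
$$

**Problem 5** Let $x_0$ have density $p(\cdot,0)$, and let $\mathcal U(x_0,\sigma)$ be the set of drifts for which Assumption 1 holds. Find $u\in\mathcal U(x_0,\sigma)$ such that $X_t$ has density $p_t$ for every $t\le T$.

**Theorem 6 (Sutter et al., 2016, Theorem 9)** *For each $\ell$, let the functions $\varphi^{(\ell)}_1,\dots,\varphi^{(\ell)}_n$ take values in the Hilbert space of the $\ell$-th family and satisfy*
$$
\sum_{i=1}^n\big\langle\dot\Theta^{(\ell)}_t,\varphi^{(\ell)}_i(x,\Theta^{(\ell)}_t)\big\rangle=\big\langle\dot\Theta^{(\ell)}_t,\ c^{(\ell)}(x)-\nabla_\Theta\psi_\ell(\Theta^{(\ell)}_t)\big\rangle . \tag{7}
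$$
*Define*
$$
\mathcal I^{(\ell)}_i(x,t)=\int_{-\infty}^{x_i}\varphi^{(\ell)}_i\big((x_{-i},\xi),\Theta^{(\ell)}_t\big)\,e^{\langle\Theta^{(\ell)}_t,\ c^{(\ell)}(x_{-i},\xi)-c^{(\ell)}(x)\rangle}\,d\xi \tag{8}
$$
*and, for $i=1,\dots,n$,*
$$
u_i=\frac12\sum_{j=1}^n\partial_ja_{ij}+\frac12\sum_{j=1}^na_{ij}\frac{\partial_jp}{p}-\frac1p\sum_{\ell=1}^k\nu_\ell\,p^{(\ell)}\big\langle\dot\Theta^{(\ell)}_t,\mathcal I^{(\ell)}_i\big\rangle . \tag{9}
$$
*If $u\in\mathcal U(x_0,\sigma)$, then $u$ solves Problem 5.*

As is implicit in (8), the $\varphi^{(\ell)}_i$ are locally integrable in $x$ and the integrals converge.

*Proof.* The first two terms of (9) add up to $(\operatorname{div}(ap))_i/(2p)$. The exponential in (8) equals $p^{(\ell)}((x_{-i},\xi),t)/p^{(\ell)}(x,t)$. Thus (9) says exactly that
$$
J_i[p](x,t)=-\int_{-\infty}^{x_i}f_i\big((x_{-i},\xi),t\big)\,d\xi,\qquad f_i:=\sum_\ell\nu_\ell\,p^{(\ell)}\big\langle\dot\Theta^{(\ell)}_t,\varphi^{(\ell)}_i\big\rangle .
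$$
The right side of (7) is $\partial_t\log p^{(\ell)}$, so
$$
\operatorname{div}J[p]=-\sum_if_i=-\sum_\ell\nu_\ell\,\partial_tp^{(\ell)}=-\partial_tp .
$$
Hence $p$, which is positive and $C^1$ by (6), is a regular solution of (3). By Assumption 1(iii), the density $q$ of $X$ is a regular solution with the same initial value. Lemma 3 gives $q=p$. ∎

**Remark 7**

1. The proof uses neither the moments of $x_0$ nor second derivatives of $a$, $p$ or $q$.
2. Lemma 3 extends beyond linear growth. Let $\sigma$ be locally Lipschitz and $u$ locally bounded, and put $\kappa=|u|/(1+|x|)+|a|/(1+|x|)^2$. Then $|\mathcal A_s\chi_R|\le C\kappa$ and $2\kappa r\le\kappa^2p+q$. The same proof therefore works whenever $\int_0^T\!\int\kappa^2p\,dx\,dt<\infty$, a condition that does not involve $q$.

### 4.1 Gaussian mixtures

The current also gives the closed-form drift of Sutter et al. (2016, Proposition 11) without evaluating any Gaussian integral. For normal densities, $c(x)=(x,xx^\top)$ and $\Theta=(S^{-1}m,-\frac12S^{-1})$, where $m$ is the mean and $S$ the covariance.

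**Proposition 8** *Let $p^{(\ell)}_t$ be normal with mean $m^{(\ell)}_t$ and covariance $S^{(\ell)}_t$. For suitable $\varphi_i^{(\ell)}$ satisfying (7), the drift (9) equals*
$$
u=\tfrac12\operatorname{div}a+\sum_{\ell=1}^k\frac{\nu_\ell\,p^{(\ell)}}{p}\Big(\dot m^{(\ell)}_t+\tfrac12\big(\dot S^{(\ell)}_t-a\big)\big(S^{(\ell)}_t\big)^{-1}\big(x-m^{(\ell)}_t\big)\Big).
$$

See Appendix A for the proof.

### 4.2 Removing the density assumption

Assumption 1(iii) is a hypothesis of Theorem 6, but it can be hard to check. It is in fact redundant.

**Proposition 9** *Let Assumption 1(i) and (ii) hold, and let $p$ be a regular solution of (3) whose initial value is the density of $x_0$. Then $X_t$ has density $p_t$ for all $t\le T$. In particular, Theorem 6 remains true if (iii) is deleted.*

This statement is known, as it follows from the superposition principle (Bogachev et al., 2021, Theorem 1.1) and uniqueness in law. Appendix B gives a direct proof by coupling.

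## 5. Conclusion

The prescribed-marginal theorem rests on two identities. The drift (9) makes the divergence of the current equal to $-\partial_tp$, and identity (4) shows that two solutions starting together stay at Hellinger distance zero. The exponential family matters only for writing down a current. The same argument therefore applies to any positive $C^1$ curve of densities for which an admissible drift can be written in this way.

## Appendix A. Proof of Proposition 8

Consider one component and drop the index $\ell$. Put $y=S^{-1}(x-m)$ and $v=\dot m+\frac12\dot Sy$. Then $\nabla\log p=-y$, and
$$
\partial_t\log p=\dot m\cdot y+\tfrac12\,y\cdot\dot Sy-\tfrac12\operatorname{tr}(\dot SS^{-1})=v\cdot y-\operatorname{div}v=-\frac{\operatorname{div}(pv)}{p}. \tag{10}
$$
The pair $(\dot m,\dot S)$ depends linearly on $\dot\Theta$. Hence $v_i=\langle\dot\Theta,w_i(x,\Theta)\rangle$ for some $\mathcal H$-valued function $w_i$ that is affine in $x$.

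Choose $\varphi_i=-\partial_i(pw_i)/p$. Then (10) is condition (7). Since $pw_i\to0$ as $x_i\to-\infty$, formula (8) gives $\mathcal I_i=-w_i$, so $\langle\dot\Theta,\mathcal I_i\rangle=-v_i$. Inserting this and $\nabla p=-py$ into (9), for each component, gives the stated drift. ∎

## Appendix B. Proof of Proposition 9

We use synchronous coupling (see Fournier and Perthame, 2019) together with a small random shift. The shift is suggested by the method of shaking the coefficients of Krylov (2000). Densities are identified with their measures, and $\mu_t$ denotes the law of $X_t$.

For probability measures on $\mathbb R^n$, let
$$
\mathcal T(\alpha,\beta)=\min\big\{\mathbb E[1\wedge|A-B|^2]:A\sim\alpha,\ B\sim\beta\big\},\qquad\|\alpha-\beta\|=\sup_{|\phi|\le1}\int\phi\,d(\alpha-\beta).
$$
We use three standard facts (Villani, 2009, Chapter 1 and Theorems 4.1 and 6.9). The minimum is attained, $\sqrt{\mathcal T}$ is a metric for weak convergence, and two couplings can be glued along a common marginal. Gluing with a maximal coupling gives
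$$
\mathcal T(\alpha,\beta)\le\mathcal T(\alpha',\beta)+\|\alpha-\alpha'\| . \tag{11}
$$

**Claim 10** *The fourth moments of $p_t$ are bounded on $[0,T]$. For every smooth bounded $g$ with bounded derivatives,*
$$
\int g\,(p_t-p_s)\,dx=\int_s^t\!\!\int(\mathcal A_\tau g)\,p_\tau\,dx\,d\tau . \tag{12}
$$

*Proof.* By (3) and $\int p_t\,dx=1$, identity (12) holds for smooth $g$ that are constant outside a compact set. Let $V=1+|x|^4$, so that $\mathcal A_\tau V\le CV$ by linear growth. Take a smooth, concave, nondecreasing $\zeta$ with $\zeta(z)=z$ on $[0,1]$ and $\zeta$ constant on $[2,\infty)$. Put $V_R=R\,\zeta(V/R)$. Since $\zeta''\le0$ and $z\zeta'(z)\le\zeta(z)$,
$$
\mathcal A_\tau V_R\le C\,\zeta'(V/R)\,V\le CV_R .
$$
Applying (12) to $V_R$, followed by the lemmas of Gronwall and Fatou, gives $\int Vp_t\,dx\le e^{CT}\int Vp_0\,dx$. For general $g$, apply (12) to $g\chi_R$ and let $R\to\infty$, using $|\mathcal A_\tau(g\chi_R)|\le C_g(1+|x|^2)$. ∎

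Fix $\delta>0$ and a smooth even probability density $\gamma$ supported in $\{|x|\le\delta\}$. Set
$$
D(t)=\delta^2+\mathcal T(p_t*\gamma,\mu_t).
$$
By Scheffé's lemma, $t\mapsto p_t$ is continuous in $\|\cdot\|$. Since $\mu_t$ is weakly continuous, $D$ is continuous. Also $D(0)\le2\delta^2$.

Fix $s<T$. Let $Y$ solve the SDE on $[s,T]$ with $Y_s\sim p_s$, and let $\beta_t$ be the law of $Y_t$.

**Claim 11** *As $t\downarrow s$, we have $\|p_t*\gamma-\beta_t*\gamma\|=o(t-s)$.*

*Proof.* For measurable $\phi$ with $|\phi|\le1$, put $g=\phi*\gamma$ and $G_\tau=\mathcal A_\tau g$. The derivatives of $g$ are bounded uniformly in $\phi$. So, with constants independent of $\phi$ and $\tau$,
$$
|G_\tau(x)|\le C(1+|x|^2),\qquad|G_\tau(x)-G_\tau(y)|\le C(1+|x|^2+|y|^2)\,|x-y| .
$$
By (12) and Itô's formula,
$$
\int\phi\,d(p_t*\gamma-\beta_t*\gamma)=\int_s^t\Big(\int G_\tau\,(p_\tau-p_s)\,dx+\mathbb E\big[G_\tau(Y_s)-G_\tau(Y_\tau)\big]\Big)d\tau .
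$$
The fourth moments of $p_\tau$ and $Y_\tau$ are bounded, by Claim 10 and linear growth. By the Cauchy–Schwarz inequality, the integrand is therefore at most
$$
C\|p_\tau-p_s\|^{1/2}+C\big(\mathbb E|Y_\tau-Y_s|^2\big)^{1/2}.
$$
This bound does not depend on $\phi$ and tends to zero as $\tau\downarrow s$. ∎

**Claim 12** *Let $L$ be a Lipschitz constant for $u$ and $\sigma$, and put $K=3L+2L^2$. Then, for $s\le t\le T$,*
$$
\delta^2+\mathcal T(\beta_t*\gamma,\mu_t)\le e^{K(t-s)}D(s).
$$

*Proof.* By gluing, choose $(Y_s,Z,X'_s)$ such that $(Y_s,Z)\sim p_s\otimes\gamma$ and $(Y_s+Z,X'_s)$ is an optimal coupling of $p_s*\gamma$ and $\mu_s$. Run the SDE from $Y_s$ and from $X'_s$ with the same Brownian motion, independent of this triple. Then $X'_t\sim\mu_t$. Moreover $Z$ is independent of $Y_t$, so $Y_t+Z\sim\beta_t*\gamma$.

Put $\Delta_t=Y_t+Z-X'_t$ and $N_t=\delta^2+|\Delta_t|^2$, so that $|Y_t-X'_t|^2\le2N_t$. By Itô's formula, the drift of $N_t$ is at most
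$$
2L\,|\Delta_t|\,|Y_t-X'_t|+L^2|Y_t-X'_t|^2\le KN_t .
$$
Let $\mathbb E_s$ denote expectation given the triple. Gronwall's lemma gives $\mathbb E_sN_t\le e^{K(t-s)}N_s$. Consequently
$$
\delta^2+\mathbb E_s\big[1\wedge|\Delta_t|^2\big]\le e^{K(t-s)}\big(\delta^2+(1\wedge|\Delta_s|^2)\big).
$$
Indeed, this follows from the Gronwall bound when $|\Delta_s|\le1$ and is trivial otherwise. Taking expectations proves the claim. ∎

By (11) and Claims 11 and 12,
$$
D(t)\le e^{K(t-s)}D(s)+o(t-s)\qquad\text{as }t\downarrow s .
$$
The continuous function $e^{-Kt}D(t)$ thus has nonpositive upper right derivative at every $s<T$, so it is nonincreasing. It follows that $\mathcal T(p_t*\gamma,\mu_t)\le2e^{KT}\delta^2$. As $\delta\to0$, the measures $p_t*\gamma$ converge weakly to $p_t$, and hence $p_t=\mu_t$. ∎
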